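\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\DCP}{\operatorname{DCP}}
\newcommand{\one}{\mathbf{1}}

\title{Compound Poisson Counts without Moments:\\ Fisher Information, Concentration and Minimax Oracle Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete compound Poisson count is the total size of a Poisson number of clusters $Z_1,\dots,Z_N$. Zhang and Wu [J.~Inequal.~Appl.~(2019)] sought concentration and optimal oracle inequalities for such counts under unknown dispersion and a first moment condition. We determine the optimal rate in regression with a common, arbitrary and unknown cluster-size distribution, under no moment condition. The rate is governed by the mean effective number of clusters $\kappa=\E[(\sum_jZ_j)^2/\sum_jZ_j^2]$. We first show that the Fisher information of a count about its log-intensity is always at least $c\kappa$, and is at most $C\kappa$ whenever the cluster-size probabilities are non-increasing, with absolute constants. We then prove concentration inequalities for exponential transforms of the counts. They lead to a single estimator, computed by convex programs, with squared error of order $s\log p/(n\kappa)$ in sparse log-linear regression. For every cluster-size distribution this rate is asymptotically minimax over the distributions with the same masses on dyadic intervals. In the non-increasing case it cannot be improved even when the distribution is known.
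\end{abstract}

\section{Introduction}

Oracle inequalities for penalized count data regression rest on concentration inequalities for weighted sums of the responses. For Poisson responses, the inequalities of \citet{RB03} give data-driven Lasso weights \citep{IPR16}, and minimax rates are studied in \citet{JRW15}. Over-dispersed counts are often discrete compound Poisson (DCP): events arrive in clusters, and only their total is recorded. Concentration for such variables is known under exponential or polynomial moment conditions \citep{Houdre02,KM06}. The regression theory is either parametric, as for the negative binomial (NB) models of \citet{ZJ22} and \citet{LWL21}, or is based on moments of the response \citep{GM12,GBS26}.

\citet{ZW19} aimed further. They stated a Bernstein inequality of Poisson form for every DCP point process whose clusters have a finite mean, and used it to seek optimal Lasso rates under unknown dispersion. That inequality is false (Remark~\ref{rem:false}), but the question behind it remains. How accurately can one estimate a regression from compound Poisson counts when nothing is known about the clusters? General results on heavy tails are discouraging. For arbitrary noise with a moment of order $a\in(1,2)$, the minimax squared error decays only like $n^{-(2-2/a)}$ \citep{DLLO16,SZF20}.

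An answer requires the Fisher information of a DCP variable about its intensity. \citet{AJ08} study Fisher information for L\'evy processes at high sampling frequency. \citet{Trabs15} and \citet{NS19} obtain information bounds for functionals of the L\'evy measure through the score operator. Closest to our problem, \citet{DH11} ask how the information about the intensity changes across time scales and whether one estimator adapts to all of them. They answer both questions, with exact constants, for symmetric jumps $\pm1$. We know of no earlier two-sided estimate that is uniform in the jump distribution.

This paper shows that the information and the minimax rate are both governed by
\[
\kappa=\E\,\frac{(Z_1+\dots+Z_N)^2}{Z_1^2+\dots+Z_N^2},
\]
where $Z_1,\dots,Z_N$ are the unobserved cluster sizes in one count $Y$. The information used by quasi-likelihood is $(\E Y)^2/\Var Y=(\E\sum Z_j)^2/\E\sum Z_j^2$. Moving the expectation outside the ratio gives a number that is always finite and positive, is never smaller, and can be larger by any factor. We construct one estimator whose squared error, for $s$-sparse coefficients in dimension $p$, is of order
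\[
\frac{s\log p}{n\,\kappa}
\]
for every cluster-size distribution, and we prove a matching lower bound. The constants do not depend on the distribution or on the intensity. In finite samples, $\kappa$ is replaced in both bounds by trimmed means of the same ratio. One consequence concerns clusters with a bounded moment of order $a\in[1,2]$. If a count contains $\Lambda\ge1$ clusters on average, the minimax rate is $s\log p/(n\Lambda^{2-2/a})$. Heavy tails change the power of $\Lambda$ and leave the power of $n$ intact.

Section~\ref{sec2} introduces the effective number of clusters and characterizes the Fisher information. Section~\ref{sec3} proves the concentration inequalities. Section~\ref{sec4} applies them to the KKT conditions of a Lasso and derives oracle inequalities and minimax rates. The proofs of the characterization and of the lower bound are in Section~\ref{sec5}.

\section{Introduction to the effective number of clusters}\label{sec2}

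Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless a dependence is indicated.

\subsection{Definition and preliminaries}

\begin{definition}
Let $\nu=(\nu_k)_{k\ge1}$ be a measure on the positive integers with mass $\Lambda\in(0,\infty)$. Let $N$ be Poisson with mean $\Lambda$, and let $Z_1,Z_2,\dots$ be i.i.d.\ with law $\nu/\Lambda$, independent of $N$. We write $Y=\sum_{j\le N}Z_j\sim\DCP(\nu)$. The effective number of clusters is
\[
K=Y^2\Big/\sum_{j\le N}Z_j^2\qquad(K=0\text{ if }N=0).
\]
With $F_K^{-1}$ its quantile function, put $\kappa(\nu)=\E K$ and $\kappa_\delta(\nu)=\int_0^{1-\delta}F_K^{-1}(u)\,du$ for $0\le\delta<1$.
\end{definition}

The ratio $K$ is the effective sample size of \citet{Kish65}, applied to the cluster sizes. It satisfies $\one\{N\ge1\}\le K\le N$. On a non-atomic probability space,
\begin{equation}\label{eq:trim}
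\kappa_\delta=\min_{P(\mathcal E)\ge1-\delta}\E[K\one_{\mathcal E}]\ \ge\ x\,\{P(K\ge x)-\delta\}\qquad(x>0),
\end{equation}
and $\kappa_\delta\uparrow\kappa$ as $\delta\downarrow0$.

A DCP point process is $CP(A)=\sum_kkN_k(A)$, where the $N_k$ are independent Poisson random measures with means $\alpha_k\int_A\lambda(x)\,dx$. Its counts in disjoint regions are independent and have laws $\DCP(e^\eta\nu)$ with a common $\nu$. The Fisher information of this family at $\eta=0$ is
\[
I(\nu)=\E\big(\E[N-\Lambda\mid Y]\big)^2\le\Lambda .
\]

For $t,t'\ge0$ define
\begin{gather*}
\Psi(t)=\sum_k\nu_k(1-e^{-tk}),\qquad W(t)=e^{\Psi(t)-tY},\\
G(t,t')=\Psi(t)+\Psi(t')-\Psi(t+t')=\sum_k\nu_k(1-e^{-tk})(1-e^{-t'k}),\qquad D(t)=G(t,t).
\end{gather*}
The functions $\Psi$, $G$ and $D$ are non-decreasing, $\Psi$ is concave, and
\[
D\le\Psi,\qquad\Psi(2t)\le2\Psi(t),\qquad D(2t)\le4D(t),\qquad\Psi(1)\ge\Lambda/2 .
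\]
Campbell's formula and the inequality $(1-x)^m\le1-mx+\binom m2x^2$ on $[0,1]$ give
\begin{equation}\label{eq:W}
\E W(t)=1,\quad\E W(t)W(t')=e^{G(t,t')},\quad\E(N-\Lambda)W(t)=-\Psi(t),\quad\E W(t)^m\le e^{\binom m2D(t)}
\end{equation}
for integers $m\ge2$. No moment of $\nu$ is needed.

\subsection{A new characterization of the Fisher information}

\begin{definition}
An interval $\Delta$ of positive integers is \emph{long} if $|\Delta|>\frac12\max\Delta$. A measure $\nu$ is \emph{regular} if it is a mixture of uniform distributions on long intervals. We write $[\nu]$ for the set of measures that give the same mass as $\nu$ to every dyadic interval $[2^j,2^{j+1})$, $j\ge0$.
\end{definition}

A non-increasing $\nu$ is a mixture of uniform distributions on the sets $\{1,\dots,r\}$, so it is regular. This covers the Poisson, NB, P\'olya--Aeppli, generalized Poisson and discrete stable laws. Dyadic intervals are long, so every class $[\nu]$ contains a regular measure. Coupling the clusters within dyadic intervals shows that
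\begin{equation}\label{eq:dyadic}
\kappa_\delta(\nu)/16\le\kappa_\delta(\nu')\le16\,\kappa_\delta(\nu)\qquad(\nu'\in[\nu],\ 0\le\delta<1).
\end{equation}

\begin{theorem}[Characterization of the information]\label{thm:info}
There are absolute constants $c,C$ such that:
\begin{enumerate}
\item[(a)] $I(\nu)\ge c\,\kappa(\nu)$ for every $\nu$;
\item[(b)] $I(\nu)\le C\kappa(\nu)$ for every regular $\nu$;
\item[(c)] $c\,\kappa(\nu)\le\inf_{\nu'\in[\nu]}I(\nu')\le C\kappa(\nu)$ for every $\nu$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofinfo}. Some condition is needed in (b), because arithmetic can carry information. If $\nu$ has unit masses at $r,r^2,\dots,r^m$ and $r\to\infty$, the digits of $Y$ in base $r$ reveal $N$ with probability tending to one. Then $I(\nu)\to m$, while eventually $\kappa(\nu)<2$. Part (c) says that such extra information is lost once the cluster sizes may be changed by factors smaller than two.

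\section{Concentration inequalities without moment conditions}\label{sec3}

\begin{remark}\label{rem:false}
Theorem~3.1 in the arXiv version of \citet{ZW19} asserts, in particular, that
\[
P\big(Y-\E Y\ge\Lambda^{-1}(\E Y)(\sqrt{2y\Lambda}+y/3)\big)\le e^{-y}\qquad(y>0)
\]
whenever $\E Y<\infty$. This would give $Y$ an exponential tail. But $P(Y\ge k)\ge1-\exp(-\sum_{j\ge k}\nu_j)$, so $\nu_k=k^{-3}$ is a counterexample. Their proof optimizes the Chernoff parameter separately for each cluster size. We use no result of that paper, and we work with $W(t)$ in place of $Y$.
\end{remark}

We begin with a tail bound for $K$.

\begin{lemma}\label{lem:K}
For every $t>0$, $P(K>15\Psi(t)^2)\le3e^{-D(t)}$.
\end{lemma}

\begin{proof}
Let $x_j=1-e^{-tZ_j}$ and $b_j=Z_j/x_j$. Both increase with $Z_j$. If $N\ge1$, write $\langle\cdot\rangle$ for the average over $j$ with weights proportional to $x_j$. Chebyshev's sum inequality gives $\langle xb^2\rangle\ge\langle x\rangle\langle b^2\rangle\ge\langle x\rangle\langle b\rangle^2$, that is,
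\[
K\le\Big(\sum x_j\Big)^2\Big/\sum x_j^2 .
\]
Since $\E e^{\sum x_j}\le e^{(e-1)\Psi(t)}$, we have $P(\sum x_j>e\Psi(t))\le e^{-\Psi(t)}\le e^{-D(t)}$. Since $\prod(1-x_j^2)\ge1-\sum x_j^2$, we have $P(\sum x_j^2\le\frac12)\le2\E\prod(1-x_j^2)=2e^{-D(t)}$. Outside these two events, $K\le2e^2\Psi(t)^2\le15\Psi(t)^2$.
\end{proof}

By \eqref{eq:W}, every statistic $W(t)/\Psi(t)$ has covariance $-1$ with the score. The next theorem finds a mixture of them whose second moment is of order $1/\kappa_\delta$. We mix because many scales of cluster size can contribute to $\E K$.

\begin{theorem}\label{thm:mix}
Let $\mathcal T=\{\underline t,2\underline t,4\underline t,\dots,\bar t\}\subset(0,1]$, where $1/A\le\Psi(\underline t)\le A$. Suppose that $\bar t=1$ or $D(\bar t)\ge\log(3/\delta)$. Then there is a probability vector $v$ on $\mathcal T$ such that
\[
\E\Big(\sum_{t\in\mathcal T}v_t\frac{W(t)}{\Psi(t)}\Big)^2=\sum_{t,t'\in\mathcal T}v_tv_{t'}\frac{e^{G(t,t')}}{\Psi(t)\Psi(t')}\le\frac{C_A}{\kappa_\delta(\nu)},
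\]
where $C_A$ depends only on $A$. When $\bar t=1$, the value $\delta=0$ is allowed.
\end{theorem}

\begin{proof}
Put $t_0=\underline t$. Let $t_{j+1}$ be the least $t\in\mathcal T$ with $\Psi(t)\ge2\Psi(t_j)$, and let $t_{j^*}$ be the last point so defined. Write
\[
m_j=\Psi(t_j),\qquad a_j=m_j^2e^{-D(t_j)},\qquad\bar a=\sum_{j\le j^*}a_j .
\]
Then $t_{j+1}\ge2t_j$, $2m_j\le m_{j+1}\le4m_j$ and $\Psi(\bar t)<2m_{j^*}$. Also $\bar a\ge e^{-A}m_0^2\ge e^{-A}A^{-2}$. By Lemma~\ref{lem:K},
\[
\E\min\{K,15\Psi(\bar t)^2\}\le15m_0^2+\sum_{j\le j^*}15(4m_j)^2P(K>15m_j^2)\le C_A\bar a .
\]
If $D(\bar t)\ge\log(3/\delta)$, then $P(K>15\Psi(\bar t)^2)\le\delta$. If $\bar t=1$, then
\[
\E K\one\{K>15\Psi(1)^2\}\le\E N^2/(15\Psi(1)^2)\le C_A .
\]
In both cases \eqref{eq:trim} gives $\kappa_\delta\le C_A\bar a$.

Take $w_j=m_je^{-D(2t_j)}$. Since $w_0m_0\ge e^{-2A}a_0$, and $w_jm_j\ge a_{j+1}/16$ for $j<j^*$,
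\begin{equation}\label{eq:signal}
\sum_jw_jm_j\ge\bar a/C_A .
\end{equation}
Next, for $x,y\in[0,1]$,
\[
xy+\tfrac14(x^2-y^2)\le x^2(2-x)^2 .
\]
Indeed, for $x\le\frac12$ the left side is at most $\frac54x^2$. For $x\ge\frac12$ it is largest at $y=1$, where it is at most $x$, and $x(2-x)^2-1=(1-x)(3x-x^2-1)\ge0$. Put $x=1-e^{-t_jk}$ and $y=1-e^{-t_lk}$, and sum against $\nu_k$. This gives
\[
G(t_j,t_l)\le D(2t_j)+\tfrac14\{D(t_l)-D(t_j)\}.
\]
Hence, for $j\le l$,
\[
w_jw_le^{G(t_j,t_l)}\le m_jm_le^{-D(t_j)/4-3D(t_l)/4}=\Big(\frac{m_j}{m_l}\Big)^{1/2}a_j^{1/4}a_l^{3/4}\le2^{-(l-j)/2}\,\frac{a_j+3a_l}4 .
\]
Therefore $\sum_{j,l}w_jw_le^{G(t_j,t_l)}\le7\bar a$. Take $v$ supported on the $t_j$, with $v_{t_j}$ proportional to $w_jm_j$. By \eqref{eq:signal}, the second moment is at most $C_A/\bar a$.
\end{proof}

The useful values of $t$ are unknown, and they can range over arbitrarily many scales. We therefore need an inequality that is uniform in $t$ and has no factor for the number of scales.

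\begin{theorem}\label{thm:conc}
Let $Y_1,\dots,Y_n$ be independent DCP variables with associated functions $W_i$ and $D_i$, and suppose that $\max_iD_i(T)\le d$. For any numbers $|f_{ij}|\le1$,
\[
\E\max_{j\le M}\sup_{0\le t\le T}\Big|\sum_{i=1}^nf_{ij}\{W_i(t)-1\}\Big|\le Ce^d\sqrt{n\log(2M)} .
\]
\end{theorem}

\begin{proof}
Let $\varepsilon_i$ be independent random signs. By symmetrization and the identity $W=\int_0^\infty\one\{W>w\}\,dw$, the left side is at most
\begin{equation}\label{eq:layer}
2\int_0^\infty\E\max_j\sup_t\Big|\sum_i\varepsilon_if_{ij}\one\{W_i(t)>w\}\Big|\,dw .
\end{equation}
Fix $w$ and condition on the $Y_i$. Since $\log W_i$ is concave, each set $\{t\le T:W_i(t)>w\}$ is an interval. Let $n_w$ be the number of non-empty ones. The indicator of such an interval is the difference of two non-decreasing indicator functions. After ordering the indices by the jump locations, the sum in \eqref{eq:layer} is thus a difference of two partial sum processes with at most $n_w$ terms. By the inequalities of L\'evy and Hoeffding, the maximal absolute value of each exceeds $x$ with probability at most $4e^{-x^2/(2n_w)}$. So the conditional expectation is at most $C\sqrt{n_w\log(2M)}$.

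The events $\{W_i(t)>w\}$, $t\le T$, are nested, because each has the form $\{Y_i<y\}$. By \eqref{eq:W},
\[
P\Big(\sup_{t\le T}W_i(t)>w\Big)=\sup_{t\le T}P(W_i(t)>w)\le(e^d/w)^3 .
\]
Thus $\E\sqrt{n_w}\le\sqrt n\min\{1,(e^d/w)^{3/2}\}$, whose integral over $w$ is $3e^d\sqrt n$.
\end{proof}

\section{Application}\label{sec4}

\subsection{Application to KKT conditions}

We observe the counts of a DCP point process in $2n$ disjoint regions with fixed covariates $x_i\in[-1,1]^p$, $p\ge2$. The counts are independent, and
\begin{equation}\label{eq:model}
Y_i\sim\DCP(\lambda_i\nu),\qquad\lambda_i=\exp\Big(x_i^T\beta^*-\max_lx_l^T\beta^*\Big).
\end{equation}
The intercept is absorbed into $\nu$, which is the L\'evy measure at the largest intensity. If the means exist, then $\beta^*$ is the usual slope of the log-linear model for $\E Y_i$. For $s\ge1$ and $B\ge1$, let $\mathcal B$ be the set of vectors with at most $s$ non-zero entries for which $\min_i\lambda_i\ge e^{-B}$.

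Put $z_i=(1,x_i^T)^T$, $\Sigma_1=\frac1n\sum_{i\le n}z_iz_i^T$ and $\Sigma_2=\frac1n\sum_{i>n}z_iz_i^T$. For the upper bounds we assume a two-sided restricted eigenvalue condition (cf.\ \citealp{BRT09}): for $m=1,2$,
\begin{equation}\label{eq:RE}
\phi\|h\|_2^2\le h^T\Sigma_mh\le\phi^{-1}\|h\|_2^2\quad\text{on }\ \mathcal C=\{h\in\mathbb R^{p+1}:\|h\|_1\le6\sqrt s\,\|h\|_2\}.
\end{equation}
In this section, constants may depend on $B$ and $\phi$, and on nothing else.

The estimator has one input $\delta\in(0,1)$. It does not use $\nu$, $s$, $B$ or $\phi$. Set
\[
\tau=\sqrt{\log(p/\delta)/n},\qquad\omega=\delta^{-18}\tau,\qquad d=\log(3/\delta).
\]
\begin{enumerate}
\item \emph{Pilot fits.} For $t>0$, let $\hat\vartheta_t$ minimize the convex function $F_t(\vartheta)+\omega\|\vartheta\|_1$, where
\[
F_t(\vartheta)=\frac1n\sum_{i\le n}\int_0^{z_i^T\vartheta}\{\exp(e^u-tY_i)-1\}\,du .
\]
For $i\le2n$ put $\hat\mu_{it}=\exp(z_i^T\hat\vartheta_t)$. Let $\hat\Psi(t)=\max_i\hat\mu_{it}$, $\check\Psi(t)=\min_i\hat\mu_{it}$ and $\hat G(t,t')=\hat\Psi(t)+\hat\Psi(t')-\hat\Psi(t+t')$.
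\item \emph{Grid.} Let $\underline t$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\frac1n\sum_{i\le n}e^{-tY_i}\ge\frac12$. Let $\bar t$ be the first of $\underline t,2\underline t,\dots,1$ with $\hat G(t,t)\ge d+1$, or $1$ if there is none. Put $\mathcal T=\{\underline t,2\underline t,\dots,\bar t\}$.
\item \emph{Weights.} Let $\hat\Omega$ be a positive semidefinite matrix nearest to $(e^{\hat G(t,t')}-1)_{t,t'\in\mathcal T}$ in the entrywise maximum norm. Let $\hat v$ attain the following minimum over probability vectors:
\[
\hat\sigma^2=\min_v\sum_{t,t'\in\mathcal T}v_tv_{t'}\frac{\hat\Omega_{tt'}+\delta}{\check\Psi(t)\check\Psi(t')} .
\]
\item \emph{Final Lasso.} For $i>n$ form the working responses
\[
R_i=\sum_{t\in\mathcal T}\hat v_t\Big\{z_i^T\hat\vartheta_t+\frac{1-\exp(\hat\mu_{it}-tY_i)}{\hat\mu_{it}}\Big\}.
\]
Let $\hat\beta$ be the last $p$ coordinates of a minimizer of $\frac1{2n}\sum_{i>n}(R_i-z_i^T\vartheta)^2+42\hat\sigma\tau\|\vartheta\|_1$.
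\end{enumerate}
This takes $O(\log^2(2+\max_iY_i))$ convex programs. Combining transform-based estimating equations goes back at least to \citet{FM81}. The projection in the third step is borrowed from \citet{DZ17}, and the last step is a penalized one-step estimator.

The following form of the basic Lasso argument is standard \citep{BRT09,BG11}.

\begin{lemma}\label{lem:lasso}
Let $F$ be convex and differentiable on $\mathbb R^{p+1}$. Let $\vartheta$ have at most $s+1$ non-zero entries, and let $\|\nabla F(\vartheta)\|_\infty\le w/2$ with $w>0$. Suppose that
\[
F(\vartheta+h)-F(\vartheta)-h^T\nabla F(\vartheta)\ge\gamma\|h\|_2^2\quad\text{for }h\in\mathcal C,\ \|h\|_1\le\varrho,
\]
where $\gamma>0$ and $\varrho>18sw/\gamma$. Then every minimizer $\vartheta+h$ of $F+w\|\cdot\|_1$ satisfies $h\in\mathcal C$ and $\|h\|_2\le3\sqrt s\,w/\gamma$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $\vartheta$. Let $\mathcal H$ be the convex set of $h$ for which the objective at $\vartheta+h$ is at most its value at $\vartheta$. For $h\in\mathcal H$,
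\[
0\le F(\vartheta+h)-F(\vartheta)-h^T\nabla F(\vartheta)\le\tfrac32w\|h_S\|_1-\tfrac12w\|h_{S^c}\|_1 .
\]
So $\|h\|_1\le4\|h_S\|_1\le4\sqrt{2s}\,\|h\|_2$, and $h\in\mathcal C$. If also $\|h\|_1\le\varrho$, then $\|h\|_2\le3\sqrt s\,w/\gamma$ and $\|h\|_1\le18sw/\gamma<\varrho$. As $\mathcal H$ is convex and contains $0$, it lies in the ball $\|h\|_1<\varrho$.
\end{proof}

We now show that the KKT conditions of the final Lasso hold at the true slope, and that the penalty has the right size.

\begin{proposition}\label{prop:kkt}
Assume \eqref{eq:RE}. There is $\delta_0=\delta_0(B,\phi)\in(0,\frac15]$ such that the following holds whenever $\delta\le\delta_0$ and $s\tau\le\delta^{40}$. For every $\nu$ and $\beta^*\in\mathcal B$, with probability at least $1-\delta$ there is a vector $\bar\vartheta$ whose last $p$ coordinates equal $\beta^*$ and
\[
\Big\|\frac1n\sum_{i>n}z_i(R_i-z_i^T\bar\vartheta)\Big\|_\infty\le21\hat\sigma\tau,\qquad\hat\sigma^2\le\frac C{\kappa_\delta(\nu)},
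\]
provided that $\Lambda\ge\delta$.
\end{proposition}

\begin{proof}
We take $\delta_0$ small without further comment. Note that $n\ge\delta^{-80}$ and $s\omega\le\delta^{22}$. Put $\mu_{it}=\lambda_i\Psi(t)$ and $W_i(t)=e^{\mu_{it}-tY_i}$. Let $\vartheta_t$ have intercept $\log\Psi(t)-\max_lx_l^T\beta^*$ and slope $\beta^*$, so that $\mu_{it}=\exp(z_i^T\vartheta_t)$.

\emph{Step} 1: \emph{two events for the first half.} Let $T$ be the largest $t\le2$ with $D(t)\le16(d+2)$. By Theorem~\ref{thm:conc} and Markov's inequality, with probability at least $1-C\delta^2$,
\begin{equation}\label{eq:good1}
\max_{j,l}\sup_{t\le T}\Big|\frac1n\sum_{i\le n}z_{ij}z_{il}\{W_i(t)-1\}\Big|\le\frac\omega2 .
\end{equation}
The average $\frac1n\sum_{i\le n}e^{-tY_i}$ is non-increasing in $t$. Its mean exceeds $\frac34$ at the largest $t\le1$ with $\Psi(t)\le\frac14$. Its mean is below $\frac14$ at the solution of $\Psi(t)=2e^B$, if there is one. Apply Hoeffding's inequality at these two points. With probability at least $1-2e^{-n/8}$,
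\begin{equation}\label{eq:good2}
\Psi(\underline t)\le2e^B,\qquad\text{and either }\ \Psi(\underline t)\ge\tfrac18\ \text{ or }\ \underline t=1 .
\end{equation}
In particular $\Psi(\underline t)\ge\delta/2$. From now on we condition on the first half of the sample and assume \eqref{eq:good1} and \eqref{eq:good2}.

\emph{Step} 2: \emph{the pilot fits.} Let $\underline t\le t\le T$. The gradient $\nabla F_t(\vartheta_t)=\frac1n\sum_{i\le n}z_i\{W_i(t)-1\}$ has maximum norm at most $\omega/2$, because the first coordinate of $z_i$ is $1$. For $\|h\|_1\le\varrho:=1/(1+\Psi(t))$,
\[
\nabla^2F_t(\vartheta_t+h)=\frac1n\sum_{i\le n}\mu_{it}e^{z_i^Th}\exp\{\mu_{it}(e^{z_i^Th}-1)\}W_i(t)z_iz_i^T\succeq\frac{e^{-B-2}\Psi(t)}n\sum_{i\le n}W_i(t)z_iz_i^T .
\]
For $h\in\mathcal C$, \eqref{eq:RE} and \eqref{eq:good1} give $\frac1n\sum_{i\le n}W_i(t)(z_i^Th)^2\ge(\phi-18s\omega)\|h\|_2^2\ge\frac\phi2\|h\|_2^2$. So Lemma~\ref{lem:lasso} applies with $\gamma=c\Psi(t)$. Its condition on $\varrho$ holds since $(1+\Psi(t))/\Psi(t)\le3/\delta$. Thus $h_t=\hat\vartheta_t-\vartheta_t$ satisfies
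\begin{equation}\label{eq:pilot}
h_t\in\mathcal C,\qquad\|h_t\|_2\le\frac{C\sqrt s\,\omega}{\Psi(t)},\qquad\|h_t\|_1\le\frac{C\delta^{22}}{\Psi(t)} .
\end{equation}
It follows that, for all $i\le2n$,
\begin{equation}\label{eq:mu}
\tfrac12\le\hat\mu_{it}/\mu_{it}\le2,\qquad|\hat\mu_{it}-\mu_{it}|\le C\delta^{22},\qquad|\hat\Psi(t)-\Psi(t)|\le C\delta^{22}.
\end{equation}

\emph{Step} 3: \emph{the grid and the weights.} We have $D(\underline t)\le2e^B\le4(d+2)$. Suppose the search reaches a point $t$ with $D(t)\le4(d+2)$. Then $2t\le T$, so $|\hat G(t,t)-D(t)|\le1$ by \eqref{eq:mu}. If the search continues, then $D(t)<d+2$, and hence $D(2t)\le4(d+2)$. By induction,
\[
D(\bar t)\le4(d+2),\qquad2\bar t\le T,\qquad\text{and either }\ \bar t=1\ \text{ or }\ D(\bar t)\ge d .
\]
On $\mathcal T\times\mathcal T$ we therefore have $e^G\le C\delta^{-4}$ and $|e^{\hat G}-e^G|\le\delta/4$. The matrix $(e^{G(t,t')}-1)$ is a covariance matrix, so $\hat\Omega$ is within $\delta/2$ of it. Thus
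\begin{equation}\label{eq:Omega}
e^{G(t,t')}-1+\tfrac12\delta\le\hat\Omega_{tt'}+\delta\le e^{G(t,t')}-1+\tfrac32\delta .
\end{equation}
Also $e^{-B}\Psi/2\le\check\Psi\le2\Psi$ on $\mathcal T$. If $\Psi(\underline t)\ge\frac18$, Theorem~\ref{thm:mix} now gives $\hat\sigma^2\le C/\kappa_\delta$. Otherwise $\mathcal T=\{1\}$ and $\delta\le\Lambda\le\frac14$, so $\hat\sigma^2\le C(\Lambda+\delta)/\Lambda^2\le C/\kappa_\delta$ again. The left inequality in \eqref{eq:Omega} also gives
\begin{equation}\label{eq:l1}
\sum_t\hat v_t/\check\Psi(t)\le\sqrt{2/\delta}\;\hat\sigma .
\end{equation}

\emph{Step} 4: \emph{the bias.} Put $\bar\vartheta=\sum_t\hat v_t\vartheta_t$, whose slope is exactly $\beta^*$. For $i>n$ and $y=z_i^Th_t$ we have $\hat\mu_{it}-\mu_{it}=\hat\mu_{it}(1-e^{-y})$. By \eqref{eq:mu} and Taylor's formula,
\[
\E\,\frac{1-\exp(\hat\mu_{it}-tY_i)}{\hat\mu_{it}}=\frac{1-\exp(\hat\mu_{it}-\mu_{it})}{\hat\mu_{it}}=-y+O\big((1+\Psi(t))y^2\big).
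\]
Using \eqref{eq:RE}, \eqref{eq:pilot}, \eqref{eq:l1} and $s\omega^2\le\delta^4\tau$, we obtain
\begin{equation}\label{eq:bias}
\frac1n\sum_{i>n}|\E R_i-z_i^T\bar\vartheta|\le C\sum_t\hat v_t\frac{(1+\Psi(t))s\omega^2}{\Psi(t)^2}\le C\delta^{5/2}\hat\sigma\tau\le\hat\sigma\tau .
\end{equation}

\emph{Step} 5: \emph{the noise.} For $i>n$,
\[
\xi_i:=R_i-\E R_i=-\sum_t\hat v_tc_{it}\{W_i(t)-1\},\qquad0<c_{it}=\frac{e^{\hat\mu_{it}-\mu_{it}}}{\hat\mu_{it}}\le\frac2{\check\Psi(t)} .
\]
The covariance of $W_i(t)$ and $W_i(t')$ is $e^{\lambda_iG(t,t')}-1$, so $\E\xi_i^2\le4\hat\sigma^2$ by \eqref{eq:Omega}. Since $\E W_i(t)^4\le e^{6D(\bar t)}\le C\delta^{-24}$, \eqref{eq:l1} gives $\E\xi_i^4\le C\delta^{-26}\hat\sigma^4$.

Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and let $x=10n\hat\sigma\tau$. For each $j$, Chebyshev's inequality gives $P(|\sum_iz_{ij}\xi_i'|>x)\le\frac12$. Hence
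\[
P\Big(\max_j\Big|\sum_iz_{ij}\xi_i\Big|>2x\Big)\le2P\Big(\max_j\Big|\sum_iz_{ij}(\xi_i-\xi_i')\Big|>x\Big).
\]
We have $\sum_i(\xi_i-\xi_i')^2\le9n\hat\sigma^2$ except with probability $C\delta^{-26}/n$. On that event, condition on the values $|\xi_i-\xi_i'|$ and apply Hoeffding's inequality to the signs. The right side above is then at most
\[
C\delta^{-26}/n+4(p+1)(\delta/p)^{100/18}\le C\delta^5 .
\]
With \eqref{eq:bias}, this proves the bound $21\hat\sigma\tau$. The total failure probability is at most $C\delta^2\le\delta$.
\end{proof}

\subsection{Oracle inequalities and minimax rates in count data regression}

\subsubsection{Case of an arbitrary cluster-size distribution}

\begin{theorem}[Oracle inequality]\label{thm:upper}
Assume \eqref{eq:RE}, $\delta\le\delta_0(B,\phi)$ and $s\sqrt{\log(p/\delta)/n}\le\delta^{40}$. For every $\nu$ and every $\beta^*\in\mathcal B$, with probability at least $1-\delta$,
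\[
\|\hat\beta-\beta^*\|_2^2\le C\,\frac{s\log(p/\delta)}{n\,\kappa_\delta(\nu)},\qquad\|\hat\beta-\beta^*\|_1\le Cs\sqrt{\frac{\log(p/\delta)}{n\,\kappa_\delta(\nu)}} .
\]
The constant $C$ depends only on $B$ and $\phi$.
\end{theorem}

\begin{proof}
If $\Lambda<\delta$, then $\kappa_\delta=0$ and there is nothing to prove. Otherwise, on the event of Proposition~\ref{prop:kkt}, apply Lemma~\ref{lem:lasso} to the least squares loss at $\bar\vartheta$, with $w=42\hat\sigma\tau$, $\gamma=\phi/2$ and $\varrho=\infty$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c$ and $n_0$ with the following property. Let $n\ge n_0$ and $p\ge256s$, let the $x_i\in[-1,1]^p$ be arbitrary, and let $\nu$ be regular. Every estimator $\tilde\beta$, even one that uses $\nu$, satisfies
\[
\sup_{\beta^*\in\mathcal B}P\Big(\|\tilde\beta-\beta^*\|_2^2\ge c\min\Big\{\frac{s\log(p/s)}{n\,\kappa_{1/n^2}(\nu)},\ \frac1{s\log^2n}\Big\}\Big)\ge\frac14 .
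\]
\end{theorem}

The proof is in Section~\ref{sec:prooflower}. For a class $\mathcal N$ of L\'evy measures, define the minimax squared error by
\[
\mathcal R(\mathcal N)=\inf\Big\{x:\ \text{some }\tilde\beta\text{ has }\sup_{\nu\in\mathcal N,\,\beta^*\in\mathcal B}P(\|\tilde\beta-\beta^*\|_2^2>x)\le\tfrac15\Big\}.
\]
In the three corollaries below, \eqref{eq:RE} holds, $B$ and $\phi$ are fixed, and as $n\to\infty$,
\[
p\to\infty,\qquad s\le\sqrt p,\qquad s^2(\log p)(\log n)^2/n\to0 .
\]
The symbol $\asymp$ denotes two-sided bounds for all large $n$, with constants depending only on $B$ and $\phi$.

\begin{corollary}\label{cor:main}
For every fixed $\nu$,
\[
\mathcal R([\nu])\asymp\frac{s\log p}{n\,\kappa(\nu)} .
\]
If $\nu$ is regular, the same holds for $\mathcal R(\{\nu\})$. One sequence of estimators attains these rates for all $\nu$.
\end{corollary}

\begin{proof}
Take $\delta=\max\{1/p,(s\sqrt{2\log p/n})^{1/40}\}\to0$ in Theorem~\ref{thm:upper}, and use \eqref{eq:dyadic} and $\kappa_\delta(\nu)\to\kappa(\nu)$. For the lower bound, apply Theorem~\ref{thm:lower} to a regular member of $[\nu]$, or to $\nu$ itself if it is regular, and use \eqref{eq:dyadic} and $\kappa_{1/n^2}\le\kappa$.
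\end{proof}

Here the threshold on $n$ may depend on $\nu$. In the next two cases it does not, so the parameters may vary freely with $n$, and the fixed choice $\delta=\delta_0$ is enough. In both we use that $\kappa_{\delta_0}\ge1-e^{-1}-\frac15$ when $\Lambda\ge1$, by \eqref{eq:trim}.

\subsubsection{Case of NB regression}

For $\nu_k=\theta q^k/k$ with $\theta>0$ and $0<q<1$, model \eqref{eq:model} is the NB1 regression. It has $\Lambda=-\theta\log(1-q)$ and $(\E Y)^2/\Var Y=\theta q$.

\begin{corollary}
Uniformly over $\theta$ and $q$ with $\Lambda\ge1$, $\ \mathcal R(\{\nu\})\asymp s\log p/\{n(1+\theta q)\}$.
\end{corollary}

\begin{proof}
If $\theta q\ge16$, then $Y\ge\E Y/2$ and $\sum Z_j^2\le4\Var Y$ with probability at least $\frac12$, and on this event $K\ge\theta q/16$. So $\kappa_{\delta_0}\ge c(1+\theta q)$ in all cases. Conversely, $I(\nu)\le\Lambda\le2\theta q$ if $q\le\frac12$. The NB law is a Poisson mixture over a gamma law with shape $\theta$, so also $I(\nu)\le\theta^2\sum_{j\ge0}(\theta+j)^{-2}\le1+\theta$. Hence $\kappa\le C(1+\theta q)$ by Theorem~\ref{thm:info}(a). Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
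\end{proof}

Under extreme over-dispersion, with $\theta\to0$ and $\Lambda\ge1$, the quasi-likelihood information $\theta q$ vanishes. The error of $\hat\beta$ remains of order $s\log p/n$.

\subsubsection{Case of a moment condition}

For $1\le a\le2$, let $\mathcal N_a(\Lambda)$ be the set of $\nu$ with mass $\Lambda$ and $\sum_kk^a\nu_k\le2\Lambda$.

\begin{corollary}\label{cor:moment}
Uniformly over $a\in[1,2]$ and $\Lambda\ge1$, $\ \mathcal R(\mathcal N_a(\Lambda))\asymp s\log p/(n\Lambda^{2-2/a})$.
\end{corollary}

\begin{proof}
For $\Lambda\le16$, use $c\le\kappa_{\delta_0}\le\kappa\le16$, and take the Poisson law for the lower bound. Let $\Lambda>16$. We have $K\ge N^2/(\sum Z_j^a)^{2/a}$. With probability at least $\frac12$, both $N\ge\Lambda/2$ and $\sum Z_j^a\le8\Lambda$. So $\kappa_{\delta_0}\ge c\Lambda^{2-2/a}$ throughout the class, and Theorem~\ref{thm:upper} gives the upper bound.

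For the lower bound, let $r=\lfloor(\Lambda/2)^{1/a}\rfloor$. Put $\nu_k=r^{1/2}k^{-3/2}$ for $2\le k\le r$, and put the remaining mass at $1$. This $\nu$ is non-increasing, and $\sum k^a\nu_k\le\Lambda+2r^a\le2\Lambda$. The $j$th cumulant of $Y$ is at most $2\Lambda r^{j-1}\le2\Lambda^j$, so $\E Y^4\le C\Lambda^4$. The largest cluster satisfies $P(Z_{\max}\le x)\le\exp(2-\sqrt{r/x})$ for integers $1\le x\le r$. Hence
\[
\kappa\le(\E Y^4)^{1/2}\big(\E Z_{\max}^{-4}\one\{N\ge1\}\big)^{1/2}\le C\Lambda^2/r^2\le C\Lambda^{2-2/a},
\]
and Theorem~\ref{thm:lower} applies.
\end{proof}

Thus a bound on the mean cluster size gives the rate $s\log p/n$. It gives no improvement as the intensity grows, for any estimator. Among these classes, the Poisson rate $s\log p/(n\Lambda)$ holds uniformly in $\Lambda$ only for $a=2$.

\section{Appendix: Proofs}\label{sec5}

\subsection{Proof of Theorem~\ref{thm:info}}\label{sec:proofinfo}

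\emph{Step} 1: \emph{part} (a). For any statistic $\xi$ of $Y$, the Cauchy--Schwarz inequality gives $\{\E(N-\Lambda)\xi\}^2\le I(\nu)\Var\xi$. If $\Lambda\le2$, the choice $\xi=\one\{Y=0\}$ gives $I(\nu)\ge\Lambda^2/(e^\Lambda-1)\ge c\Lambda\ge c\kappa$. If $\Lambda>2$, there is $\underline t\in\{1,\frac12,\dots\}$ with $1\le\Psi(\underline t)\le2$. Let $\xi$ be the mixture from Theorem~\ref{thm:mix} with $\bar t=1$ and $\delta=0$. By \eqref{eq:W}, $\E(N-\Lambda)\xi=-1$, so $1\le CI(\nu)/\kappa$.

\emph{Step} 2: \emph{two smoothing lemmas.} For an integer-valued $X$ with probability function $P$, put
\[
J(X)=\sum_y\big(\sqrt{P(y)}-\sqrt{P(y-1)}\big)^2 .
\]
This is a convex functional of $P$.

\begin{lemma}\label{lem:smooth}
Let $L$ be a DCP variable with $N$ clusters, all of size at most $r$, and let $X$ be independent of the clusters. Then
\[
\big\|\E[N-\E N\mid X+L]\big\|_2\le10\sqrt{J(X)}\,(r+\E L).
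\]
\end{lemma}

\begin{proof}
First suppose that all sizes lie in $[h,2h)$. Let $f(y)=\sqrt{P(X=y)}$, and let $L'$ be an independent copy of $L$. Then
\[
\E[(N-\E N)\one\{X+L=y\}]=\E\big[(N-\E N)\{f(y-L)^2-f(y-L')^2\}\big].
\]
Factor the difference of squares and apply the Cauchy--Schwarz inequality. The square of this quantity is at most
\[
4P(X+L=y)\,\E\big[(N-\E N)^2\{f(y-L)-f(y-L')\}^2\big].
\]
Divide by $P(X+L=y)$ and sum over $y$. Since $\sum_y\{f(y-l)-f(y-l')\}^2\le(l-l')^2J(X)$, the squared norm in the lemma is at most $4J(X)\E[(N-\E N)^2(L-L')^2]$. By the moment--cumulant formula,
\[
\E[(N-\E N)^2(L-L')^2]=(1+2\E N)\Var L+2(\E L)^2\le6(h+\E L)^2,
\]
because $\Var L\le2h\E L$ and $h\E N\le\E L$. So the norm is at most $5\sqrt{J(X)}\,(h+\E L)$.

In general, split $L$ and $N$ into independent parts by the dyadic intervals $[h,2h)$ with $h\le r$. For each part, adding the other parts to the observed sum can only decrease the norm of the conditional expectation. Sum the bounds, using $\sum h\le2r$.
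\end{proof}

The next lemma is a discrete relative of the bound of \citet{BCG14} on the Fisher information of a convolution of three densities. We use two facts from \citet[Corollary~4.3 and Theorem~1.1]{BMM22}. Convolutions of log-concave distributions on $\mathbb Z$ are log-concave, and every log-concave integer-valued $S$ satisfies
\begin{equation}\label{eq:BMM}
\max_yP(S=y)\le2/\sqrt{1+4\Var S}.
\end{equation}

\begin{lemma}\label{lem:three}
Let $S_1,S_2,S_3$ be independent and log-concave on $\mathbb Z$, with largest probabilities $M_1,M_2,M_3$. Then $J(S_1+S_2+S_3)\le6M_1\sqrt{M_2M_3}$.
\end{lemma}

\begin{proof}
Let $P=P_1*P_2*P_3$ be the law of the sum, and let $\nabla$ be the backward difference. Then $P$ is unimodal, $\max P\le M_1$, and
\[
|\nabla^2P|\le\|\nabla P_1\|_1\|\nabla P_2\|_1\|P_3\|_\infty=4M_1M_2M_3=:H .
\]
For $y$ up to the mode,
\[
P(y)=\sum_{j\ge0}\nabla P(y-j)\ge\sum_{j\ge0}(\nabla P(y)-jH)_+\ge(\nabla P(y))^2/(2H).
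\]
Hence $0\le\sqrt{P(y)}-\sqrt{P(y-1)}\le\sqrt{2H}$. These increments sum to at most $\sqrt{M_1}$, so their squares sum to at most $\sqrt{2HM_1}$. The other side of the mode is treated in the same way, and $2\sqrt{2HM_1}\le6M_1\sqrt{M_2M_3}$.
\end{proof}

\emph{Step} 3: \emph{conditioning on the three largest scales.} Let $\nu$ be regular. We use a series representation in the manner of \citet{FK72}. Lay the long intervals of the mixture along $(0,\Lambda)$ by decreasing right endpoint, each occupying a length equal to its weight. This gives intervals $\Delta(u)$ such that $r(u)=\max\Delta(u)$ is non-increasing. For $u\ge\Lambda$ put $\Delta(u)=\{0\}$ and $r(u)=0$. Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate $\lambda=e^\eta\in[\frac12,1]$. Given this process, let the $Z_j$ be independent and uniform on $\Delta(\Gamma_j)$. Then $Y=\sum_jZ_j\sim\DCP(\lambda\nu)$. Define
\[
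b(u)=\int_u^\infty r,\qquad V(u)=\int_u^\infty r^2,\qquad\sigma(u)^2=r(u)^2+V(u),\qquad g(u)=\frac{r(u)+b(u)}{\sigma(u)},
\]
with $g(u)=0$ for $u\ge\Lambda$. Let $I_\Gamma$ be the Fisher information about $\eta$ in the law of $Y$ given $\Gamma=(\Gamma_1,\Gamma_2,\Gamma_3)$. We claim that
\begin{equation}\label{eq:IG}
I_\Gamma\le C\sqrt{1+\Gamma_3-\Gamma_1}\;g(\Gamma_1)\,g(\Gamma_3).
\end{equation}

If $\Gamma_3\ge\Lambda$, then $I_\Gamma=0$. Otherwise fix $\Gamma$ and write $r_j=r(\Gamma_j)$ and $V_3=V(\Gamma_3)$. Split the points in $(\Gamma_3,\Lambda)$ into four independent processes of rate $\lambda/4$. Let $N_0,\dots,N_3$ be their numbers of points and $L_0,\dots,L_3$ their cluster totals. Put $S_j=Z_j+L_j$ for $j=1,2,3$, and $X=S_1+S_2+S_3$, so that $Y=X+L_0$. The score is $\sum_{j=0}^3\E[N_j-\E N_j\mid Y]$, and by symmetry its four terms are equal. Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:IJ}
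I_\Gamma\le CJ(X)\,\{r_3+b(\Gamma_3)\}^2 .
\end{equation}

To bound $J(X)$, condition further on the positions $u$ with $r(u)\ge2$ in the processes $1,2,3$. Each $S_j$ is then a sum of independent uniform variables and a Poisson variable, so it is log-concave. Let $T_j$ be the sum of $r(u)^2$ over these positions in process $j$, plus the mean of that Poisson variable. A uniform variable on a long interval with right endpoint $r\ge2$ has variance at least $r^2/64$. By \eqref{eq:BMM}, the largest conditional probability of $S_j$ satisfies $M_j\le C(r_j^2+T_j)^{-1/2}$.

We have $\E T_j=\lambda V_3/4\ge V_3/8$ and $\Var T_j\le r_3^2V_3$. So
\[
P(T_j<V_3/16)\le\min\{1,256r_3^2/V_3\}\le16r_3/\sqrt{V_3}.
\]
As $r_j\ge r_3$, this gives $\E(r_j^2+T_j)^{-1/2}\le\min\{1/r_j,20/\sqrt{V_3}\}$, and hence $\E M_j\le C(r_j^2+V_3)^{-1/2}$. The $M_j$ are independent and $J$ is convex. By Lemma~\ref{lem:three},
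\[
J(X)\le\frac C{\sqrt{r_1^2+V_3}\;\sigma(\Gamma_3)}\le\frac{C\sqrt{1+\Gamma_3-\Gamma_1}}{\sigma(\Gamma_1)\,\sigma(\Gamma_3)},
\]
where we used $V(\Gamma_1)\le V_3+(\Gamma_3-\Gamma_1)r_1^2$. Since $r+b$ is non-increasing, \eqref{eq:IJ} now gives \eqref{eq:IG}.

\emph{Step} 4: \emph{averaging.} We allow a truncation that is needed for Theorem~\ref{thm:lower}. Let $10\le U\le\infty$ and $-1/U\le\eta\le0$. Let $I_U(\eta)$ be the Fisher information in the law of $Y$ given $\{\Gamma_3\le U\}$. This event has probability at least $\frac12$. Revealing $\Gamma$ can only increase the information, so
\[
I_U(\eta)\le\Var(\lambda\Gamma_3\mid\Gamma_3\le U)+\E[I_\Gamma\mid\Gamma_3\le U]\le6+2\E[I_\Gamma\one\{\Gamma_3\le U\}].
\]
On $\{u+v\le U\}$, the density of $(\Gamma_1,\Gamma_3-\Gamma_1)$ is $\lambda^3ve^{-\lambda(u+v)}\le ve^{1-u-v}$. By the Cauchy--Schwarz inequality,
\[
\int_0^{U-v}g(u)g(u+v)e^{-u}\,du\le e^{v/2}\int_0^Ug(u)^2e^{-u}\,du .
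\]
Since $\int_0^\infty v\sqrt{1+v}\,e^{-v/2}\,dv<\infty$, \eqref{eq:IG} yields
\begin{equation}\label{eq:IU}
I_U(\eta)\le6+C\int_0^Ug(u)^2e^{-u}\,du .
\end{equation}

\emph{Step} 5: \emph{comparison with $K$.} Take $\lambda=1$. Given $\Gamma_1=u<\Lambda$, the mean of $Y$ is at least $g(u)\sigma(u)/2$, while the variance of $Y$ and the mean of $\sum Z_j^2$ are at most $\sigma(u)^2$. The inequalities of Chebyshev and Markov give
\[
P\big(K\ge g(u)^2/64\mid\Gamma_1=u\big)\ge\tfrac12\qquad\text{if }g(u)\ge8 .
\]
For $0\le v\le2$ we have $b(u)\le2r(u)+b(u+v)$. As $\sigma$ is non-increasing, $g(u)\le3+g(u+v)$.

For integers $0\le j\le U$, let $g_j=\sup_{(j,j+1]}g$. If $g_j\ge12$, then $g\ge3g_j/4$ on $(j+1,j+2]$. So the event
\[
\mathcal E_j=\{\Gamma_1\in(j+1,j+2],\ K\ge g_j^2/128\}
\]
has probability at least $e^{-j}/10$. These events are disjoint. Removing any event of probability $e^{-U}/20$ leaves at least half of each. By \eqref{eq:trim}, $\kappa_{e^{-U}/20}\ge c\sum_{j:\,g_j\ge12}g_j^2e^{-j}$. With \eqref{eq:IU}, we conclude that
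\begin{equation}\label{eq:final}
I_U(\eta)\le C\{1+\kappa_{e^{-U}/20}(\nu)\}\qquad(10\le U\le\infty,\ -1/U\le\eta\le0).
\end{equation}

For $U=\infty$ this reads $I(\nu)\le C(1+\kappa)$. Recall that $\kappa\ge1-e^{-\Lambda}$. So (b) follows if $\Lambda\ge1$, and if $\Lambda<1$ then $I(\nu)\le\Lambda\le2\kappa$. Part (c) follows from (a), (b) and \eqref{eq:dyadic}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

\emph{Step} 1: \emph{a nearby model.} Put $U=\frac32\log n$, and let $-1/U\le\eta\le0$. If $\Lambda\ge1$, let $q_\eta$ be the probability function of $Y$ given $\{\Gamma_3\le U\}$, as above. If $\Lambda<1$, let $q_\eta$ be that of $\DCP(e^\eta\nu)$. By \eqref{eq:trim}, $\kappa_{1/n^2}\ge1-e^{-\Lambda}-n^{-2}$. Use \eqref{eq:final} in the first case and the bound $\Lambda$ in the second. For $n\ge n_0$, the Fisher information of $q_\eta$ is then at most
\[
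\bar I=C\{\kappa_{1/n^2}(\nu)+n^{-2}\}.
\]
Replacing the laws of all $2n$ responses by the corresponding $q_\eta$ changes their joint law by at most $CnU^2e^{-U}\le\frac14$ in total variation. It is therefore enough to obtain probability $\frac12$ in the modified model.

\emph{Step} 2: \emph{mutual information.} We need an elementary inequality of the kind studied by \citet{ALPC19}. Let $\eta$ be random in a subinterval of $[-1/U,0]$ of length $\ell$, and let $Y\sim q_\eta$. Let $\bar q(y)$ be the supremum of $q_\eta(y)$ over this subinterval. For $0\le x\le1$, the bound $\log x\le x-1$ gives $2x^2\log x-x^2+1\le3(1-x)^2$. By the variational formula for entropy, the mutual information between $\eta$ and $Y$ is at most
\begin{align*}
\sum_y\E\Big[q_\eta(y)\log\frac{q_\eta(y)}{\bar q(y)}-q_\eta(y)+\bar q(y)\Big]&\le3\sum_y\E\Big(\sqrt{\bar q(y)}-\sqrt{q_\eta(y)}\Big)^2\\
&\le3\ell\int\sum_y\Big(\partial_\eta\sqrt{q_\eta(y)}\Big)^2d\eta\le\tfrac34\ell^2\bar I .
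\end{align*}

\emph{Step} 3: \emph{Fano's inequality on each block.} Take $s$ disjoint blocks of $m=\lfloor p/s\rfloor\ge256$ coordinates. Choose one coordinate uniformly from each block, independently. Let $\beta^*$ equal $\epsilon$ at these coordinates and $0$ elsewhere, where
\[
\epsilon^2=c\min\Big\{\frac{\log(p/s)}{n\,\kappa_{1/n^2}(\nu)},\ \frac1{s^2\log^2n}\Big\}.
\]
For small $c$, all $\eta_i=\log\lambda_i$ lie in $[-2s\epsilon,0]\subset[-1/U,0]$. In particular $\beta^*\in\mathcal B$.

Fix a block and condition on the choices in the other blocks. Each $\eta_i$ then ranges over an interval of length at most $4\epsilon$. The responses are independent given the remaining choice, so by Step~2 their mutual information with it is at most $24n\epsilon^2\bar I\le\frac18\log m$, for small $c$. By Fano's inequality, the largest coordinate of $\tilde\beta$ in the block is the wrong one with probability at least $\frac34$.

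The fraction of wrong blocks thus has mean at least $\frac34$. So it is at least $\frac12$ with probability at least $\frac12$. Each wrong block contributes at least $\epsilon^2/2$ to $\|\tilde\beta-\beta^*\|_2^2$. Hence this error is at least $s\epsilon^2/4$ with probability at least $\frac12$, as required.\qed

\section{Summary and discussion}

One quantity, the mean effective number of clusters, gives the order of the Fisher information of every DCP law with non-increasing L\'evy measure. It also gives the minimax rate of sparse regression in the dyadic neighbourhood of every DCP law. The rate is attained without moment conditions and without estimating the cluster-size distribution. For regular laws, not knowing that distribution costs only a constant factor.

Several questions remain. The constants and the exponents $18$ and $40$ have not been optimized, so the stated tuning is a theoretical one, and we report no simulations. The finite-sample upper and lower bounds trim $K$ at different levels. They agree in the cases treated in Section~\ref{sec4}, but can differ when very rare configurations carry most of $\E K$. We assume that $s^2\log p$ is small compared with $n$ and that the intensities are within a bounded ratio of one another. Finally, the cluster-size distribution is common to all observations, as it is in a DCP point process. The NB2 regression of \citet{ZW19}, in which it changes with the covariates, is not covered.

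\end{document}
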